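\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The smoothness limit of nearest neighbor regression in the presence of a boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an estimator of the regression function $m(x)$ a nearest neighbor rule if it depends only on the responses, listed in the order of distance from $x$. For the uniform design on $[0,1]^d$, the $k$ nearest neighbor estimator achieves the optimal expected $L_2$ error $n^{-2p/(2p+d)}$ only up to smoothness $p=1.5$. We ask how far an arbitrary rule can go, for $d\ge2$, bounded conditional variance, and $m$ in a H\"older ball of order $p>1$. We construct a nonlinear rule which achieves the optimal rate for $p\le3$ under every positive $C^2$ density on a bounded $C^3$ domain, without knowing either. It does so on the cube as well if $(d-2)p<2d$. Conversely, if the design is uniform near a flat piece of its boundary, no rule achieves the optimal rate for $p>3$, and no linear rule does for $p>1.5$. So the limit is exactly $3$ on the cube for $2\le d\le5$, and for smooth designs with a flat piece in every dimension $d\ge2$.
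\end{abstract}

\section{Introduction}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^d\times\R$, where $d\ge2$. The distribution $\mu$ of $X$ is called the design, and we assume that it has a density. An estimator $m_n$ of $m(x):=\E(Y|X=x)$ is judged by
\[R(m_n):=\E\,(m_n(X)-m(X))^2.\]
Let $Y_{1,x},\dots,Y_{n,x}$ be the responses sorted by increasing $\|X_i-x\|$. By a {\it nearest neighbor (NN) rule} we mean an estimator
\[m_n(x)=\psi_n(Y_{1,x},\dots,Y_{n,x}),\]
where $\psi_n:\R^n\to\R$ is measurable and does not depend on $x$. Such a rule needs only comparisons of distances. It is {\it linear} if $\psi_n(y)=\sum_iw_iy_i$ with real weights of any sign. The $k$-NN estimator has $w_1=\dots=w_k=1/k$ and all other weights zero.

Let $q=\lceil p\rceil-1$. A function is $(p,C)$-smooth if each of its partial derivatives of order $q$ is H\"older continuous with exponent $p-q$ and constant $C$. We write $\mathcal D(\mu,p,C,\sigma)$ for the class of distributions satisfying:

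\vspace{1ex}
(I) $X$ has the distribution $\mu$;

\vspace{1ex}
(II) ${\bf Var}(Y|X=x)\le\sigma^2$;

\vspace{1ex}
(III) $m$ is $(p,C)$-smooth, and its derivatives of orders $0,\dots,q$ are bounded by $C$.

\vspace{1ex}
\noindent We consider three kinds of designs. The {\it cube design} is uniform on $[0,1]^d$. A {\it smooth design} has density $f1_\Omega$, where $\Omega$ is a bounded domain with $C^3$ boundary and $f\in C^2(\R^d)$ is positive on $\overline\Omega$. A design {\it has a flat piece} if, on some ball, its density is a positive constant on one half-ball and zero on the other. The cube design has a flat piece. So does the uniform distribution on a cube with smoothly rounded edges, which is a smooth design.

For the cube design and smooth designs, the optimal rate over all estimators is $n^{-2p/(2p+d)}$ (Stone, 1982; Gy\"orfi et al., 2002). On the cube, the $k$-NN estimator misses this rate for $p>1.5$, because of its bias near the boundary (Gy\"orfi et al., 2002, p.96). Ayano (2011) proved that it achieves the rate for $1<p\le1.5$. The constant in that proof involves a bound on the gradient of $m$, and this is why such bounds appear in (III).

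These results leave open whether $1.5$ is a limit of the ordered responses or only of the way they are averaged. We show that it is the limit of linear rules (Theorem 3). A nonlinear rule can read the distance to the boundary from the responses themselves, and it remains optimal up to $p=3$ for all smooth designs, and on the cube for $d\le5$ (Theorem 1). For designs with a flat piece, no function of the ordered responses goes beyond $3$ (Theorem 2).

Throughout, $B(x,r)$ is the closed Euclidean ball, $\omega_d$ is the volume of the unit ball, and $y=(y_1,y')\in\R\times\R^{d-1}$. We write ${\rm TV}$ for total variation distance. The notation $a\lesssim b$ means $a\le{\rm const.}\,b$ for large $n$, with a constant independent of $n$, of $x$ and of the member of the class. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Related Work}
The following results are the closest to ours.
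\begin{itemize}
\item Stone (1977) studied the consistency of weighted NN estimators.
\item Signed weights cancel bias terms where the density is smooth. See Samworth (2012) for classification, and Biau and Devroye (2015) and Demirkaya et al.\ (2018) for regression at a point. These estimators are linear rules, so Theorem 3 applies to their $L_2$ error.
\item Okuno and Shimodaira (2020) and Cao et al.\ (2022) reduce the bias by extrapolating to radius zero, using the observed distances.
\item Berry and Sauer (2017) estimate the distance to an unknown boundary in order to correct a kernel density estimator. They use the coordinates of the points.
\item Viel et al.\ (2025) control the boundary bias of NN matching estimators of integrals of $m$ on general domains.
\end{itemize}

Our rule combines minimum distance fitting with the median of means (Nemirovsky and Yudin, 1983) and a choice of scale in the manner of Lepski (1990). Theorem 2 uses Le Cam's two-point method for mixtures (cf.\ Tsybakov, 2009). The new steps are a stability estimate for the boundary bias (Claim 3) and a prior which hides the position of the boundary at all larger scales (Claim 4).

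Table 1 shows the situation on the cube. Its first two rows are from Gy\"orfi et al.\ (2002) and Ayano (2011).

\begin{center}
Table 1: achievability of $n^{-2p/(2p+d)}$ for the cube design and $p>1$

\vspace{1ex}
\begin{tabular}{lcc}\hline
 & achievable & unachievable\\ \hline
kernel & $p\le1.5$ & $p>1.5$\\
$k$-NN & $p\le1.5$ & $p>1.5$\\ \hline
linear NN rules & $p\le1.5$ & $p>1.5$\\
all NN rules, $2\le d\le5$ & $p\le3$ & $p>3$\\
all NN rules, $d\ge6$ & $p<2d/(d-2)$ & $p>3$\\ \hline
\end{tabular}
\end{center}

\section{Main Result}
Let $d\ge2$ and $C,\sigma>0$. All suprema in this section are over $\mathcal D(\mu,p,C,\sigma)$. The constants $C_1,C_2,C_3$ are positive and do not depend on $n$.

\vspace{1ex}
{\bf Theorem 1}

Let $1<p\le3$. There is an NN rule, depending only on $n,d,p$, such that
\[\sup R(m_n)\le C_1n^{-2p/(2p+d)}\]
holds (a) for every smooth design, and (b) for the cube design if $(d-2)p<2d$.

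\vspace{1ex}
{\bf Theorem 2}

Let $p>1$ and $\epsilon>0$, and let $\mu$ have a flat piece. For large $n$, every NN rule satisfies
\[\sup R(m_n)\ge C_2\,n^{-\frac{3(p+1)}{2(2p+d)}-\epsilon}.\]
In particular, no NN rule achieves $n^{-2p/(2p+d)}$ if $p>3$.

\vspace{1ex}
{\bf Theorem 3}

Let $p>1$, and let $\mu$ have a flat piece. For large $n$, every linear NN rule satisfies $\sup R(m_n)\ge C_3n^{-3/(3+d)}$.

\vspace{1ex}
In Theorems 2 and 3 the rule may depend on $\mu,p,C,\sigma$, and the proofs use two-valued responses. Theorem 1(b) includes $p=2$ in every dimension. For the cube with $d\ge6$, we do not decide the range $2d/(d-2)\le p\le3$. The restriction comes from the points near two faces at once.

Here is an informal reason for the number $3$. Let $x$ be at distance $t$ from the boundary, and let $a$ be the normal derivative of $m$. The mean of $m$ over a neighborhood of size $\rho\gg t$ is approximately
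\[m(x)+a(A_0\rho+A_1t+A_2t^2/\rho+\cdots)\]
with universal constants $A_j$. Linear extrapolation finds the constant term, which is off by $aA_1t$. Up to a known factor and a sign, this offset is the geometric mean of the coefficients of $\rho$ and $1/\rho$, so a nonlinear rule can remove it. At the scale $h=n^{-1/(2p+d)}$, the coefficient of $1/\rho$ is known to within $h^{p+1}$. The correction therefore fails only for $t\le h^{(p+1)/2}$. That strip costs $h^{3(p+1)/2}$, which is at most $h^{2p}$ exactly when $p\le3$.

\section{Proof of Theorem 1}
For $t\ge0$ let $H(r,t):=\{y:\|y\|\le r,\ y_1\ge-t\}$. Given $\rho>0$, define $r$ by ${\rm vol}\,H(r,t)=\omega_d\rho^d/2$, so that $2^{-1/d}\rho\le r\le\rho$. Let $A(\rho,t)$ and $Q(\rho,t)$ be the means of $y_1$ and $\|y\|^2$ over $H(r,t)$. Let $S(\rho,t)$ be the mean of $y_1$ over the spherical part of its boundary. Then $S=A+\rho\,\partial_\rho A/d$. For $\vartheta=(\theta,a,c,\phi,t)$ put
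\[\gamma_\vartheta(\rho):=\theta+aA(\rho,t)+cQ(\rho,t)+a\phi\,A(\rho,t)S(\rho,t).\]
For $\rho\le t$ we have $A=0$, and this curve is $\theta+{\rm const.}\,\rho^2$.

Let $G_x(\rho)$ be the $\mu$-mean of $m$ over the ball centered at $x$ which has $\mu$-measure $\rho^d$.

\vspace{1ex}
{\bf Claim 1}

For $\mu$-almost every $x$ there is $\vartheta(x)=(m(x),a,c,\phi,t(x))$ with $|a|,|c|,|\phi|\lesssim1$ and $t(x)$ comparable to the distance from $x$ to the boundary, such that
\[|G_x(\rho)-\gamma_{\vartheta(x)}(\rho)|\lesssim\rho^p\qquad(0<\rho\le\rho(x)).\]
For a smooth design, $\rho(x)$ is a positive constant. For the cube, it is a constant multiple of the second smallest of the numbers $\min\{x_i,1-x_i\}$.

(See Appendix A.)

\vspace{1ex}
We now define the rule. Let $\eta\in(0,1/4)$ be small, depending on $d$ and $p$, and let $L$ be an odd integer with $\eta(L-2)\ge2p$. Put
\[h:=n^{-1/(2p+d)},\qquad b:=h^{-\eta},\qquad\varepsilon(\rho):=(n\rho^d)^{-1/2}(h/\rho)^\eta=h^p(h/\rho)^{d/2+\eta}.\]
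The {\it grid} is $\{2^{-j}h:j\ge0\}$. Take $L$ disjoint subsamples of size $N=\lfloor n/L\rfloor$. Let $\widehat G(\rho)$ be the median of their $k$-NN estimates at $x$, with $k=\lceil N\rho^d\rceil$. On the set
\[\Theta:=\{\vartheta:|\theta|,|a|,|c|,|\phi|\le b,\ 0\le t\le h\}\]
define, for each grid point $\ell$,
\[D_\ell(\vartheta):=\sup_{\rho\le\ell,\ \rho\text{ in the grid}}|\widehat G(\rho)-\gamma_\vartheta(\rho)|/\varepsilon(\rho).\]

{\it Step 1.} Minimize $D_h$ over $\Theta\cap\{t=h\}$. If the minimum is at most $b$, output the coordinate $\theta$ of a minimizer.

{\it Step 2.} Otherwise take the largest grid point $\ell$ with $\min_\Theta D_\ell\le b$, and output the coordinate $\theta$ of a minimizer of $D_\ell$.

The terms in $D_\ell$ tend to zero as $\rho\to0$, uniformly on $\Theta$. Hence this $\ell$ exists, $D_\ell$ is continuous, and the minimizers can be chosen measurably. For $n<L$ we output $0$.

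To obtain an NN rule, form the $L$ groups from the {\it positions} in the list $Y_{1,x},\dots,Y_{n,x}$, and average the output over all ways of doing so. For fixed $x$, the sorting permutation is uniform and independent of the sorted sample. So uniformly chosen groups of positions have the same joint distribution as fixed subsamples. By Jensen's inequality it suffices to bound the error for fixed subsamples. Since the output is bounded by $b$, we may assume that $n$ is large.

\vspace{1ex}
{\bf Claim 2}
\[\E|\widehat G(\rho)-G_x(\rho)|^L\lesssim(n\rho^d)^{-L/2}\qquad(0<\rho\le h).\]
(See Appendix B.)

\vspace{1ex}
{\bf Claim 3}

Let $\vartheta,\vartheta'\in\Theta$, let $\ell$ be a grid point, and let $\delta\ge h^3$. Suppose that $|\gamma_\vartheta(\rho)-\gamma_{\vartheta'}(\rho)|\le\delta(\ell/\rho)^{d/2+\eta}$ at all grid points $\rho\le\ell$.

(i) If $t,t'\ge\ell$, then $|\theta-\theta'|\lesssim\delta$.

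(ii) If $\max\{t,t'\}\le\ell/b$, then
\[|\theta-\theta'|\lesssim\delta+\min\Big\{\sqrt{|a|\ell\delta},\frac{\delta\ell}t\Big\}+\min\Big\{b\ell\sqrt\delta,\frac{\delta\ell^2}{t^2}\Big\}+(b\ell)^{11/4}.\]

(iii) If $\max\{t,t'\}>\ell/b$, then $|\theta-\theta'|\lesssim b^{d+1}\{\delta+(\ell\delta)^{2/3}\}$.

(See Appendix C.)

\vspace{1ex}
Replacing $t(x)$ by $\min\{t(x),h\}$ does not change the curve on the grid, so we may regard $\vartheta(x)$ as a member of $\Theta$. Let $\ell$ be the largest grid point not exceeding $\rho(x)$, and let $\xi:=D_\ell(\vartheta(x))$. Since $\rho^p\le(n\rho^d)^{-1/2}$ on the grid, Claims 1 and 2 give
\[\E\xi^L\lesssim\sum_{j\ge0}2^{-j\eta L}\lesssim1.\]
The event $\xi>b$ thus contributes $O(b^{2-L})=O(h^{2p})$ to the error. From now on let $\xi\le b$. The fitted parameter $\vartheta'$ then satisfies $D_\ell(\vartheta')\le b$. Put
\[\Phi(\ell,\delta):=\delta^2+\ell^{3/2}\delta^{5/4}+\ell^{11/2}+(\ell\delta)^{4/3},\]
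and let $c_d$ denote constants depending only on $d$. We shall use
\begin{equation}
\begin{split}
\int_0^\infty\min\{\ell\delta,\delta^2\tau^{-2}\}\,d\tau&=2\ell^{1/2}\delta^{3/2},\\
\int_0^\infty\min\{\ell^2\delta,\delta^2\tau^{-4}\}\,d\tau&=\tfrac43\ell^{3/2}\delta^{5/4}.
\end{split}\label{int}
\end{equation}

{\it Interior points: $\rho(x)\ge h$ and $t(x)\ge h$.} The rule stops at Step 1 with $D_h(\vartheta')\le\xi$. By (i), $|\theta'-m(x)|\lesssim(1+\xi)h^p$. These points contribute $O(h^{2p})$.

{\it The boundary strip: $\rho(x)\ge h$ and $t(x)<h$.} If $\max\{t(x),t'\}\le h/b$, the rule used Step 2 at the scale $h$. Then $D_h(\vartheta')\le\xi$, and (ii) applies with $\delta=2(1+\xi)h^p$ and $|a|\lesssim1$. Otherwise (iii) applies with $\delta=2bh^p$. The bounds are nonincreasing in $t(x)$, and $\mu\{t(x)\le s\}\lesssim s$. By (\ref{int}), the strip contributes at most a constant times
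\[h^{3(p+1)/2}+b^{c_d}h\,\Phi(h,h^p).\]
The first term is at most $h^{2p}$ because $p\le3$. The exponents of $h$ in $h\Phi(h,h^p)$ are
\[2p+1,\qquad\frac52+\frac{5p}4,\qquad\frac{13}2,\qquad\frac{7+4p}3.\]
All of them exceed $2p$, so the second term is $O(h^{2p})$ for small $\eta$. This proves (a).

{\it Points near two faces of the cube: $\rho(x)<h$.} Let $\ell_0:=n^{-1/(d+2)}$, and note that $h^2\le\ell_0\le h$. If $\rho(x)\ge\ell_0$, apply (ii) or (iii) with $\delta=2b\varepsilon(\ell)\lesssim b^2\delta_\ell$, where $\delta_\ell:=(n\ell^d)^{-1/2}$. The points with a given $\ell$ have $t(x)\lesssim\ell$, and those with $t(x)\le s$ have measure $O(\ell s)$. They contribute at most a constant times
\[b^{c_d}\ell^2\{\ell^{1/2}\delta_\ell^{3/2}+\Phi(\ell,\delta_\ell)\}.\]
Each term is a power of $\ell$, so it is largest at an end of the range $\ell_0/2\le\ell\le h$. As $\delta_h=h^p$ and $\delta_{\ell_0}=\ell_0$, the sum over $\ell$ is
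\begin{equation}
O\big(b^{c_d}(h^{2p+1}+\ell_0^4)\log n\big).\label{edge}
\end{equation}

If $\rho(x)<\ell_0$, replace $\rho(x)$ by $\ell_0$ and $\gamma_{\vartheta(x)}$ by the constant $m(x)$ in the definition of $\xi$. The bound on $\E\xi^L$ still holds, since $|G_x(\rho)-m(x)|\lesssim\rho\le(n\rho^d)^{-1/2}$ for $\rho\le\ell_0$. On $\xi\le b$,
\[|\theta'-m(x)|\le|\theta'-\gamma_{\vartheta'}(\ell)|+2b\varepsilon(\ell)\lesssim b^2\ell_0.\]
These points have measure $O(\ell_0^2)$, so (\ref{edge}) covers them too.

The condition $(d-2)p<2d$ says that $4/(d+2)>2p/(2p+d)$. Under it, (\ref{edge}) is $O(h^{2p})$ for small $\eta$. This proves (b). \hfill$\square$

\section{Proof of Theorem 2}
Choose coordinates so that the density is $f_01_{\{y_1\ge0\}}$ on $B(0,R)$. We use functions $m$ supported in $B(0,R/4)$ with $|m|\le\sigma/2$, and responses $Y\in\{-\sigma,\sigma\}$ with conditional mean $m(X)$.

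Let $x=(t,x')\in B(0,R/4)$ with $t\ge0$. Define the {\it profile} $g_xm(\rho)$ as the mean of $m$ over the spherical part of the boundary of $x+H(r,t)$, with $r$ determined by $(\rho,t)$ as in Section 4. The variable $U=\mu(B(x,\|X-x\|))$ is uniform on $[0,1]$, and
\[\E(Y\,|\,U=f_0\omega_d\rho^d/2)=g_xm(\rho).\]
(For $r>R/2$ both sides vanish.) The ordered responses are obtained by sorting the pairs $(U_i,Y_i)$. So their distribution $P_g$ depends on $(x,m)$ only through the profile $g$. By Pinsker's inequality,
\begin{equation}
{\rm TV}(P_g,P_{\tilde g})^2\lesssim n\int(g-\tilde g)^2\rho^{d-1}d\rho.\label{tv}
\end{equation}

Keep $h=n^{-1/(2p+d)}$. Put $\eta=\epsilon/3$ and $T:=h^{(p+1)/2}n^{-\eta}$. Let $R_0\le1$ be a small constant. We consider $x=(t,x')$ with $0\le t\le T$ and $\|x'\|\le R_0/2$, and write $\bar x:=(0,x')$. For functions of $\rho$, let $\|F\|_N:=\max_{i\le N}\sup|(\rho\partial_\rho)^iF|$.

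The next claim provides a random perturbation of $m$ which absorbs a given change of the profile. It is essential that the perturbation does not depend on $x$.

\vspace{1ex}
{\bf Claim 4}

Let $(\ell,\varepsilon)$ be $(h,T^2/h)$ or $(1,T)$, and let $R_0$ be small enough. There is a random function $Z_\ell$, supported in $B(0,R/4)\cap\{y_1>T\}$, which satisfies (III) with a constant tending to zero and has the following property. Suppose that $F$ is supported in $[\ell R_0/100,100R_0]$ and that $\|F\|_N\lesssim\varepsilon$ for each fixed $N$. Then for every $x$ as above,
\[F+g_xZ_\ell=g_{\bar x}Z_\ell'+O(1/n),\]
where $Z_\ell'$ is a random function supported in $B(0,R/4)$, with $\sup|Z_\ell'|=o(1)$ and ${\rm TV}(Z_\ell,Z_\ell')=o(1)$. All bounds are uniform in $x$ and $\rho$.

(See Appendix D.)

\vspace{1ex}
Let $\chi$ be smooth, equal to $1$ on $B(0,2R_0)$ and supported in $B(0,3R_0)$. For a small constant $a>0$ and $|\theta|\le2T$, put
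\[m_\theta(y):=\chi(y)(ay_1+\theta),\qquad m:=m_\theta+Z_h+Z_1,\]
with $Z_h$ and $Z_1$ constructed independently. For large $n$ this gives members of the class, and $m(x)=at+\theta$.

By (\ref{series}) in Appendix C, $S(\rho,t)/\rho$ is analytic in $t/\rho$ near $0$, and $\partial_tS(\rho,0)=A_1\ne0$. Let
\[\bar\theta:=\theta+a(1+A_1)t,\qquad\Delta:=g_xm_\theta-g_{\bar x}m_{\bar\theta}.\]
For $\rho\le R_0$,
\[\Delta(\rho)=a\{S(\rho,t)-S(\rho,0)-A_1t\}=O(\min\{T,T^2/\rho\}).\]
For $h\le\rho\le R_0$, every $(\rho\partial_\rho)^i\Delta$ is $O(T^2/\rho)$. For $\rho\ge R_0/2$, the profile is smooth in $(\rho,t,\theta)$, so $\Delta$ and its derivatives are $O(T)$. Also $\Delta=0$ for $\rho\ge6R_0$.

A smooth partition of unity gives $\Delta=\Delta_0+F_h+F_1$, with supports in $[0,2h]$, $[h,R_0]$ and $[R_0/2,6R_0]$. Claim 4 applies to $F_h$ and $F_1$, and so
\[g_xm=g_{\bar x}(m_{\bar\theta}+Z_h'+Z_1')+\Delta_0+O(1/n).\]
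Since $d\ge2$,
\[n\int\Delta_0^2\,\rho^{d-1}d\rho\lesssim nT^4h^{d-2}\log n=n^{-4\eta}\log n\to0.\]
Average the distribution of the ordered responses at $x$ over $Z_h$ and $Z_1$. By (\ref{tv}), the result is within $o(1)$ in total variation of $\E P_{g_{\bar x}(m_{\bar\theta}+Z_h+Z_1)}$. The latter depends on $(\theta,t)$ only through $\bar\theta$.

For $|\theta|\le T$ and $0\le t\le T/2$, compare $(\theta,t)$ with
\[\big(\theta-a(1+A_1)T/2,\ t+T/2\big).\]
The two pairs have the same $\bar\theta$, while their values of $m(x)$ differ by $a|A_1|T/2$. The same function $\psi_n$ is used at both points. By the two-point inequality, the sum of its two mean squared errors, averaged over $Z_h$ and $Z_1$, is at least ${\rm const.}\,T^2$. Now take $\theta$ uniform on $[-2T,2T]$ and integrate over $t$ and $x'$. The average of $R(m_n)$ is at least
\[{\rm const.}\,T^3={\rm const.}\,h^{3(p+1)/2}n^{-\epsilon},\]
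and so is the supremum. \hfill$\square$

\section{Proof of Theorem 3}
We keep the profiles and the cutoff $\chi$ of Section 5, with $R_0\le R/500$. Let $R^*$ be the supremum of the error. We may assume $R^*\le n^{-3/(3+d)}$.

The case $m=0$ gives $\sigma^2\sum w_i^2\le R^*$. We have $\E m_n(x)=\mathcal L(g_xm)$, where the linear functional $\mathcal L$ does not depend on $x$. By the Cauchy-Schwarz inequality,
\begin{equation}
|\mathcal Lg|^2\lesssim nR^*\int g^2\rho^{d-1}d\rho.\label{lin1}
\end{equation}
By linearity, for each smooth $m$ supported in $B(0,R/4)$,
\begin{equation}
\int_{B(0,R/4)}\{\mathcal L(g_xm)-m(x)\}^2d\mu(x)\lesssim R^*,\label{lin2}
\end{equation}
with a constant depending on bounds for the derivatives of $m$.

First, let $F$ be smooth, constant near $0$, and zero beyond $6R_0$. We show that $\mathcal LF=F(0)+o(1)$. Take $z=(100R_0,0)$ and $m(y)=F(2^{1/d}\|y-z\|)$. Then $g_zm=F$, and $g_xm$ is smooth in $x$ near $z$. Average over $x$ with a bounded kernel centered at $z$, of width $s$ and order $K$. By (\ref{lin1}) and (\ref{lin2}),
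\[|\mathcal LF-F(0)|\lesssim s^{-d/2}\sqrt{R^*}+s^K(1+\sqrt{nR^*}).\]
This tends to zero if $s$ is a small negative power of $n$ and $K$ is large.

Next, let $m=\chi y_1$ and $\ell=n^{-1/(3+d)}$. By (\ref{lin2}), there is $x'$ with $\|x'\|\le R_0/2$ such that the squared bias at $(t,x')$ has integral $O(R^*)$ over $0\le t\le\ell$. Choose a polynomial $\varphi$ with $\int_0^1\varphi(s)s^jds=1_{\{j=1\}}$ for $0\le j\le d$, and put
\[\tilde F:=\ell^{-2}\int_0^\ell\varphi(t/\ell)\,g_{(t,x')}m\,dt,\qquad F:=\partial_tg_{(t,x')}m\big|_{t=0}.\]
Since $m(t,x')=t$, we get $\mathcal L\tilde F=1+O(\ell^{-3/2}\sqrt{R^*})$. The function $F$ is of the kind just treated, uniformly in $x'$, and $F(0)=1+A_1$. Taylor's formula gives $|\tilde F-F|\lesssim\min\{1,(\ell/\rho)^d\}$. Hence, by (\ref{lin1}),
\[|A_1|\lesssim o(1)+\sqrt{R^*}\,\{\ell^{-3/2}+(n\ell^d)^{1/2}\}.\]
As $n\ell^d=\ell^{-3}$ and $A_1\ne0$, we obtain $R^*\gtrsim\ell^3$. \hfill$\square$

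\vspace{4ex}
{\bf\Large Appendix}
\appendix

\section{Proof of Claim 1}
Consider a smooth design. Put $x$ at the origin, and let $t$ be its distance to $\partial\Omega$. Take the $y_1$ axis along the inner normal at a nearest boundary point. Near that point, $\Omega$ is given by
\[y_1>-t+k(y')+O(\|y'\|^3),\]
where $k$ is a quadratic form with bounded coefficients.

Write $H=H(r,t)$, $V={\rm vol}\,H$, $w=(r^2-t^2)_+^{1/2}$ and
\[W:=\int_Hy_1\,dy=\frac{\omega_{d-1}w^{d+1}}{d+1}.\]
Direct integration gives, for $i\ge2$,
\begin{equation}
\int_{\|y'\|\le w}y_i^2\,dy'=W,\qquad\int_H(y_i^2-y_1^2)\,dy=tW.\label{mom}
\end{equation}
The other first moments and the mixed second moments of $H$ vanish.

Let $P$ be a homogeneous polynomial of degree $j$ with bounded coefficients. For $r$ below a small constant,
\begin{equation}
\int_{B(0,r)\cap\Omega}P=\int_HP-\int_{\|y'\|\le w}P(-t,y')k(y')\,dy'+O(r^{d+j+2}).\label{curv}
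\end{equation}
This is trivial for $r\le t$. For $r>t$, a point $(-t+z,y')$ between the boundary and its tangent plane has $|z|\lesssim\|y'\|^2$. It lies in the ball if and only if $\|y'\|^2\le w^2+2tz-z^2$. This condition differs from $\|y'\|\le w$ only when $\|y'\|=w(1+O(r))$, that is, on a set of volume $O(r^{d+2})$. The cubic term of the boundary also changes a volume $O(r^{d+2})$. Finally, the layer has volume $O(r^{d+1})$, and $P$ varies by $O(r^{j+1})$ across it. This proves (\ref{curv}).

Expand $f$ and $(m-m(x))f$ by Taylor's formula. From (\ref{mom}) and (\ref{curv}), there are bounded $a,c,\phi$, independent of $r$, such that
\[u:=\frac{\mu(B(0,r))}{f(x)}=V-\phi W+O(r^{d+2}),\]
\[\frac1{f(x)}\int_{B(0,r)}(m-m(x))\,d\mu=aW+c\int_H\|y\|^2+O(r^{d+p}).\]

For fixed $t$, write $W=\Psi(V)$. Then $\Psi(V)/V=A$ and $\Psi'=S=O(r)$. By homogeneity, $r\partial_rV=dV-\omega_{d-1}tw^{d-1}$, and this quantity is comparable to $r^d$. Thus
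\[\Psi\Psi'=\frac{\omega_{d-1}^2}{d+1}\cdot\frac{r^2w^{2d}}{dV-\omega_{d-1}tw^{d-1}},\]
whose derivative with respect to $V$ is $O(r^2)$. Since $V-u=O(r^{d+1})$, for some $v$ between $u$ and $V$ we have
\[\Psi(V)-\Psi(u)=\Psi'(v)(V-u)=\phi\,(\Psi\Psi')(v)+O(r^{d+3})=\phi\,(\Psi\Psi')(u)+O(r^{d+3}).\]
Changing the volume from $V$ to $u$ changes $\int_H\|y\|^2$ by $O(r^{d+3})$. Dividing by $u$, we see that the mean of $m$ is
\[m(x)+aA+cQ+a\phi AS+O(r^p),\]
where $A,Q,S$ are evaluated at volume $u$.

If the ball has measure $\rho^d$, then $r\asymp\rho$. The volume $u$ corresponds to the argument $\rho/\kappa$, where $\kappa=(f(x)\omega_d/2)^{1/d}\asymp1$. The functions $A,S,Q$ are homogeneous in $(\rho,t)$, of degrees $1,1,2$. So Claim 1 follows with $t(x)=\kappa t$, after rescaling $a,c,\phi$.

For the cube, the same computation holds with $k=0$ and $f=1$, as long as the ball crosses at most one face. \hfill$\square$

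\section{Proof of Claim 2}
Consider one subsample. Let $U$ be the $\mu$-measure of the ball around $x$ which reaches the $(k+1)$-th neighbor. Given $U$, the first $k$ observations, taken in random order, are independent draws from this ball. Their mean response has conditional expectation $G_x(U^{1/d})$ and conditional variance at most $(\sigma^2+C^2)/k$. Since the balls are nested,
\[|G_x(U^{1/d})-G_x(\rho)|\le2C|U-\rho^d|/\rho^d.\]
The variable $U$ has the Beta$(k+1,N-k)$ distribution, so $\E(U-\rho^d)^2\lesssim k/N^2$. If $N\rho^d\ge1$, the mean squared distance of the estimate from $G_x(\rho)$ is therefore $O(1/(n\rho^d))$. If $N\rho^d<1$, the same bound is trivial.

The median deviates by more than a given amount only if at least $(L+1)/2$ of the independent estimates do. By Chebyshev's inequality,
\[{\bf P}\{|\widehat G(\rho)-G_x(\rho)|>y(n\rho^d)^{-1/2}\}\lesssim y^{-L-1}.\]
Integration gives the claim. \hfill$\square$

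\section{Proof of Claim 3}
By the implicit function theorem, for small $t/\rho$ there is a convergent expansion
\begin{equation}
A(\rho,t)=\sum_{j\ge0}A_jt^j\rho^{1-j},\qquad S(\rho,t)=\sum_{j\ge0}\frac{d+1-j}dA_jt^j\rho^{1-j}.\label{series}
\end{equation}
At fixed volume, the $t$-derivative of $\int_H\|y\|^2$ is the integral of $\|y\|^2-r^2$ over the flat face of $H$. This equals $-2\int_Hy_1$. Hence
\begin{equation}
\partial_tQ=-2A,\qquad Q(\rho,0)=\frac d{d+2}\rho^2.\label{Q}
\end{equation}
Since $A_0>0$, we can subtract constant multiples of $Q$ and $tA$ from $AS$ so as to cancel its terms in $\rho^2$ and $\rho$. Denote the result by
\[Z(\rho,t)=\sum_{j\ge0}z_jt^{j+2}\rho^{-j}.\]

{\bf Lemma}

The numbers $A_0,A_1,A_2,A_3$ are nonzero. If $d\ne3$, then $2A_2z_2-3A_3z_1\ne0$.

\vspace{1ex}
(Proof of Lemma)

Put
\[\lambda:=\Big(\frac{d\omega_d}{2\omega_{d-1}}\Big)^2=\frac{\pi\,\Gamma((d+1)/2)^2}{\Gamma(d/2)^2},\qquad\Lambda:=2d-1-\lambda.\]
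For $\rho=1$ and $t=\sqrt\lambda\,s$, the equation defining $r$ is
\[r^d+d\,s\,r^{d-1}-\tfrac16d(d-1)\lambda s^3r^{d-3}+O(s^5)=1.\]
Series inversion gives, for real $\nu$,
\begin{align*}
r^\nu={}&1-\nu s+\tfrac\nu2(\nu+d-2)s^2-\tfrac\nu6\{(\nu+d-3)(\nu+2d-3)-(d-1)\lambda\}s^3\\
&+\tfrac\nu{24}(\nu+d-4)\{(\nu+2d-4)(\nu+3d-4)-4(d-1)\lambda\}s^4+O(s^5).
\end{align*}
The function $A(1,t)$ is a positive multiple of $\alpha(s):=(r^2-\lambda s^2)^{(d+1)/2}=\sum\alpha_js^j$, and
\[\alpha_0=1,\quad\alpha_1=-(d+1),\quad\alpha_2=\frac{(d+1)\Lambda}2,\quad\alpha_3=\frac{(d^2-1)(d-2\Lambda)}3,\]
\[\alpha_4=\frac{d^2-1}{24}\{3\Lambda^2+8(d-3)\Lambda-4d^2+14d\}.\]
We have $AS=A^2+\rho\,\partial_\rho(A^2)/(2d)$. Together with (\ref{Q}), this shows that $Z(1,t)$ is a positive multiple of $\sum_{j\ge2}\zeta_js^j$, where
\[\zeta_j=\Big(1-\frac j{2d+2}\Big)\sum_{i=0}^j\alpha_i\alpha_{j-i}+\Big(2d+1-\frac{2(d+2)(j-1)}{(d+1)j}\Big)\alpha_{j-1}.\]
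Substitution gives
\begin{align*}
\zeta_3&=\tfrac{d-1}3\{d(2d-1)-(4d-3)\Lambda\},\\
\zeta_4&=\tfrac{d-1}6\{3d\Lambda^2+(4d^2-22d+12)\Lambda-2d^3+12d^2-7d\},\\
2\alpha_2\zeta_4-3\alpha_3\zeta_3&=\tfrac16d(d^2-1)\lambda\,\{3\lambda\Lambda-2d(d-1)\}.
\end{align*}
It remains to check that $\Lambda\ne0$, that $2\Lambda\ne d$, and that $3\lambda\Lambda\ne2d(d-1)$ for $d\ne3$.

For even $d$, $\lambda$ is a nonzero rational multiple of $\pi^2$. It is transcendental, so all three hold.

For odd $d$, let $x_d=\lambda/(2d-1)$. Then $x_3=4/5$,
\[\frac{x_{d+2}}{x_d}=1-\frac1{d^2(2d+3)},\]
and $x_d\to\pi/4$ by Stirling's formula. So $3/4<x_d\le4/5$, which gives $0<2\Lambda<d$. For $d=5$, $3\lambda\Lambda=1088/27\ne40$. For $d\ge7$, $x_d\le256/325<0.788$, and so $3x_d(1-x_d)>1/2$. Thus $3\lambda\Lambda>(2d-1)^2/2>2d(d-1)$. The Lemma is proved.

\vspace{1ex}
We turn to Claim 3. Rescale $\rho$ and $t$ so that $\ell=1$. With $\beta:=b\ell=o(1)$, the rescaled parameters of both curves satisfy $|a|,|\phi|\le\beta$ and $|c|\le\beta^2$.

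For $\rho\le\min\{t,t'\}$, each curve satisfies $\theta=\{4\gamma(\rho/2)-\gamma(\rho)\}/3$. Therefore
\begin{equation}
|\theta-\theta'|\lesssim\delta\min\{t,t',1\}^{-d/2-\eta}.\label{rich}
\end{equation}
This gives (i).

{\it Proof of (ii).} Label the curves so that $t'\le t\le h^\eta$. Let $K=\lceil3/\eta\rceil$. At the $K+3$ largest grid points, each curve equals its expansion in $\rho^2,\rho,\dots,\rho^{-K}$ up to $O(t^K)=O(\delta)$. The Vandermonde matrix of these points is fixed and invertible. So corresponding coefficients of the two curves differ by $O(\delta)$.

Write $\gamma_\vartheta=\theta+\tilde aA+\tilde cQ+eZ$, where $e=a\phi$, $\tilde a=a(1+O(\beta))$ and $\tilde c=O(\beta^2)$. Introduce the linear function
\[M(s)=M_0+M_1s:=\tilde a-2\tilde c(t-s).\]
By (\ref{series}) and (\ref{Q}), the coefficients of $\rho$ and $\rho^2$ are nonzero constant multiples of $M_0$ and $M_1$. So the linear functions of the two curves differ by $O(\delta)$ on $[0,1]$. For $j\ge0$, the coefficient of $\rho^{-j}$ in $\gamma_\vartheta-\theta$ is
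\[(j+1)A_{j+1}\int_0^tM(s)s^jds+z_je\,t^{j+2}.\]
Put $I_j:=\int_{t'}^tM(s)s^jds$ and $J_j:=et^{j+2}-e't'^{\,j+2}$. We obtain
\begin{gather}
|\theta-\theta'|\lesssim\delta+|I_0|+|J_0|,\label{e0}\\
(j+1)A_{j+1}I_j+z_jJ_j=O(\delta)\qquad(j=1,2).\label{e1}
\end{gather}
Since $\tilde a=M(t)$, we also have
\begin{equation}
|M_1|,|e|,|e'|\lesssim\beta^2,\qquad|e|,|e'|\lesssim\beta(|M_0|+|M_1|t+\delta).\label{e2}
\end{equation}
If $t=0$, (\ref{e0}) finishes the proof. Let $t>0$.

From (\ref{e1}) with $j=1$, $|M_0|(t^2-t'^2)\lesssim\delta+\beta^2t^3$. Moreover $|M_0|\lesssim a_*+\beta^2t+\delta$, where $a_*=\min\{|a|,|a'|\}$. Hence
\begin{equation}
|\theta-\theta'|\lesssim\delta+\min\{a_*t,\delta/t\}+\beta^2t^2.\label{b1}
\end{equation}
We next prove
\begin{equation}
|\theta-\theta'|\lesssim\delta t^{-2}+\beta^{11/4}.\label{b2}
\end{equation}

Suppose first that $|M_0|\le\beta^{7/4}$. By (\ref{e2}) and (\ref{e1}), $J_j$ for $j=0,1,2$ and $I_j$ for $j=1,2$ are $O(\delta+\beta^{11/4}t^{j+2})$. Since $M$ is linear,
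\[(t+t')I_1-I_2=\Big\{\frac{(t+t')^2}4-\frac{(t-t')^2}{12}\Big\}I_0.\]
The factor in braces is at least $t^2/6$. This gives (\ref{b2}).

Suppose next that $|M_0|>\beta^{7/4}$. Then $M(s)=M_0(1+O(\beta^{1/4}))$ on $[0,1]$, and $|e|,|e'|\lesssim\beta|M_0|+\delta$. Put $u=M_0(t-t')$ and $v=(e-e')t^2$.

If $t-t'\ge\beta^{1/4}t$, then $|J_j|\lesssim\beta^{3/4}|u|t^j+\delta$ and $|I_j|\asymp|u|t^j$. Equation (\ref{e1}) with $j=1$ gives $|u|\lesssim\delta/t$, and (\ref{b2}) follows.

If $t-t'<\beta^{1/4}t$, then $I_j=ut^j(1+O(\beta^{1/4}))$ and $J_j=vt^j+O(\beta|u|t^j+\delta)$. Thus
\[(j+1)A_{j+1}u+z_jv=O(\delta t^{-2}+\beta^{1/4}|u|)\qquad(j=1,2).\]
For $d\ne3$, the Lemma gives $|u|+|v|\lesssim\delta t^{-2}$, and hence (\ref{b2}). For $d=3$, (\ref{b2}) follows from (\ref{rich}), because $t'\ge t/2$ and $3/2+\eta<2$.

Combining (\ref{b1}) and (\ref{b2}),
\[|\theta-\theta'|\lesssim\delta+\min\{a_*t,\delta/t\}+\min\{\beta^2t^2,\delta/t^2\}+\beta^{11/4}.\]
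The two minima are at most $\sqrt{a_*\delta}$ and $\beta\sqrt\delta$, respectively. The bounds $\delta/t$ and $\delta/t^2$ only increase if $t$ is replaced by $t'$, so the labeling is immaterial. Undoing the rescaling gives (ii).

{\it Proof of (iii).} Return to the original units. If $\min\{t,t'\}\ge\ell/(2b^2)$, use (\ref{rich}). Otherwise let $\ell'$ be the largest grid point not exceeding $\ell/b$. The hypothesis holds at the scale $\ell'$ with $\delta'=(2b)^{d/2+\eta}\delta$.

For $\rho\le\ell'$, the curve with the larger distance parameter is $\theta+{\rm const.}\,\rho^2$. It coincides there with a curve having $a=0$ and distance parameter $0$. The other distance parameter is at most $\ell'/b$. So (\ref{e0})--(\ref{e2}) apply at the scale $\ell'$, with $t'=0$, $e'=0$, $|M_0|\lesssim\delta'$ and $\beta=b\ell'\le\ell$. Equation (\ref{e1}) with $j=1$ gives $|M_1|t^3\lesssim\delta'$. Therefore
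\[|\theta-\theta'|\lesssim\delta'+|M_1|t^2\lesssim\delta'+|M_1|^{1/3}\delta'^{\,2/3}\lesssim\delta'+(\ell\delta')^{2/3},\]
which implies (iii). \hfill$\square$

\section{Proof of Claim 4}
Let $\mathcal F_j$ be the set of functions of $\rho$ supported in $[100^{-j}\ell R_0,100^jR_0]$. Let $\mathcal V_j$ be the set of functions on $\R^d$ supported in
\[\{y:y_1\ge100^{-j}\ell R_0,\ \|y\|\le100^jR_0\}.\]
For these, $\|v\|_N$ denotes the $C^N$ norm in the coordinates $(\log y_1,y')$. We need three facts, for fixed $j\ge1$ and $N$.

\vspace{1ex}
(A) {\it If $v\in\mathcal V_j$, then $g_xv\in\mathcal F_{j+1}$, and}
\[\|g_xv\|_N\lesssim\|v\|_N,\qquad\|g_xv-g_{\bar x}v\|_N\lesssim(T/h)\|v\|_{N+1}.\]

The support statement holds because $T=o(\ell)$. On that support, $r/\rho$ is a smooth function of $t/\rho$. The profile is a smooth function of $t/\rho$ times the integral of $v(y)$ over unit vectors $u$, where $y=x+ru$. On the support of $v$, each $(\rho\partial_\rho)^iy$ has first coordinate $O(y_1)$ and other coordinates $O(1)$. Each $(\rho\partial_\rho)^i\partial_ty$ is $O(1)$. The chain rule gives the first bound and $\|\partial_tg_xv\|_N\lesssim\ell^{-1}\|v\|_{N+1}$. Integrating in $t$ gives the second.

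\vspace{1ex}
(B) {\it For each $x'$ there is a linear map $\mathcal E$ from the sufficiently differentiable members of $\mathcal F_j$ to $\mathcal V_{j+1}$ such that}
\[g_{\bar x}\mathcal EF=F,\qquad\|\mathcal EF\|_N\lesssim(\log n)\|F\|_{N+d+1}.\]

For ${\rm Re}\,\zeta\ge0$, the profile of $y_1^\zeta$ at $\bar x$ is $\Xi(\zeta)\rho^\zeta$, where
\[\Xi(\zeta)=\frac{\Gamma(d/2)\,\Gamma((\zeta+1)/2)}{\sqrt\pi\,\Gamma((\zeta+d)/2)}.\]
On this half-plane, $1/\Xi$ is holomorphic and $O((1+|\zeta|)^{(d-1)/2})$. Put
\[F^*(\zeta)=\int F(\rho)\rho^{-\zeta-1}d\rho,\qquad w(s)=\frac1{2\pi}\int_\R\frac{F^*(i\tau)}{\Xi(i\tau)}\,s^{i\tau}d\tau.\]
By Mellin inversion, $w(y_1)$ has profile $F$. The support of $F$ has length $O(\log n)$ in the variable $\log\rho$, so integration by parts gives $\|w\|_N\lesssim(\log n)\|F\|_{N+d+1}$. Moving the contour to ${\rm Re}\,\zeta\to+\infty$ shows that $w$ vanishes below the support of $F$.

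The function $F_0:=F-g_{\bar x}(\chi\,w(y_1))$ is supported in $[R_0,100^jR_0]$. By (A), it satisfies the same norm bound as $w$. Take a smooth function $\varphi$ on the unit sphere, supported in $\{u_1\ge1/2\}$, with mean $1$ over the half-sphere $\{u_1\ge0\}$. Then
\[\mathcal EF(y):=\chi(y)w(y_1)+F_0(\|y-\bar x\|)\,\varphi\Big(\frac{y-\bar x}{\|y-\bar x\|}\Big)\]
has the required properties.

\vspace{1ex}
(C) {\it Let $N'=N+2d+2$. There is a random $W\in\mathcal V_{j+1}$ with $\|W\|_N\lesssim1$ such that, for every $v\in\mathcal V_j$,}
\[{\rm TV}(W,W+v)\lesssim(\log n)^{N'}\|v\|_{N'}.\]

In the coordinates $(\log y_1,y')$, place the supports in a torus with sides of length comparable to $\log n$. Let $(e_k)_{k\in\mathbb Z^d}$ be its real trigonometric basis, with $\sup|e_k|=1$. Take a cutoff $\chi_1\in\mathcal V_{j+1}$ with bounded derivatives, equal to $1$ on the region defining $\mathcal V_j$. Put
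\[W=\chi_1\sum_k\xi_k(1+\|k\|)^{-N-d-1}e_k,\]
with $\xi_k$ independent and uniform on $[-1,1]$. The Fourier coefficients of $v$ satisfy $|v_k|\lesssim(\log n)^{N'}(1+\|k\|)^{-N'}\|v\|_{N'}$. Adding $v=\chi_1v$ shifts $\xi_k$ by $v_k(1+\|k\|)^{N+d+1}$. The total variation distance is at most the sum of the absolute shifts, which proves (C).

\vspace{1ex}
Now put $\kappa=(T/h)^{1/2}\le h^{(p-1)/4}$ and $\varepsilon_j=\varepsilon n^\eta\kappa^{j-1}$. For both choices of $(\ell,\varepsilon)$, we have $\varepsilon_1\ell^{-p}\to0$. Fix $K$ such that $\kappa^{K-1}\le1/n$, and then $R_0$ such that $100^{3K}R_0\le R/4$. Let $N_K=\lceil p\rceil+1$ and $N_j=N_{j+1}+3d+4$.

Take independent $W_j\in\mathcal V_{3j}$ from (C), with $N=N_j$, and set
\[Z_\ell:=\sum_{j=1}^K\varepsilon_jW_j.\]
This function has the required support. Its derivatives of order $i\le N_K$ are $O(\varepsilon_1\ell^{-i})$. So it satisfies (III) with a constant $O(\varepsilon_1\ell^{-p})=o(1)$.

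Given $F$ and $x$, define
\[W_1'=W_1+\varepsilon_1^{-1}\mathcal EF,\qquad W_{j+1}'=W_{j+1}+\kappa^{-1}\mathcal E(g_x-g_{\bar x})W_j,\]
and $Z_\ell'=\sum_j\varepsilon_jW_j'$. By (B),
\[F+g_xZ_\ell=g_{\bar x}Z_\ell'+\varepsilon_K(g_x-g_{\bar x})W_K,\]
and the last term is $O(1/n)$.

By (A) and (B), the shift $W_j'-W_j$ lies in $\mathcal V_{3j-1}$, and
\[\|W_j'-W_j\|_{N_j+2d+2}\lesssim(n^{-\eta}+\kappa)\log n.\]
In particular $\sup|Z_\ell'|=o(1)$. The shift is deterministic for $j=1$, and depends only on $W_{j-1}$ for $j>1$. Replace $W_j'$ by $W_j$ successively for $j=K,\dots,1$, conditioning each time on the other $W_i$. By (C), each replacement changes the joint distribution by $o(1)$ in total variation. Hence ${\rm TV}(Z_\ell,Z_\ell')=o(1)$. \hfill$\square$

\end{document}
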